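# A short proof of a corrected tracking bound for underactuated vehicles with online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers, Colombo, Hirche and Pappas proposed a backstepping controller for underactuated vehicles whose unknown dynamics are predicted by a learning-based oracle. Their main theorem states an explicit ultimate bound on the tracking error. We show that this bound is false as printed, because a gain-dependent factor is missing, and we give a short proof of the corrected theorem. The proof uses one matrix identity and variation of constants, and it needs no bound on the thrust. It covers solutions with nonzero thrust that stay in the compact set on which the oracle's error bound holds uniformly. Two derivatives in the control law must be read as total derivatives along the model. We also recover the printed radius when the error bound is positive and the Lyapunov matrix of the controller is scaled down sufficiently.

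## I. Introduction

Many aerial and underwater vehicles can be modeled as rigid bodies with three control torques and a single thrust. Backstepping is a standard way to make such a vehicle follow a trajectory [1]–[3]. In [4], it is combined with an oracle that learns unknown forces and torques during operation. Theorem 1 of [4] states that, with a prescribed probability, the tracking error is eventually at most $b\bar\rho$. Here $\bar\rho$ bounds the error of the oracle, and $b$ depends only on a Lyapunov matrix $P$. Related guarantees are given in [5], [6].

However, the argument in [4], which is the only one for this theorem that we know of, is lengthy and has gaps. It differentiates three nested Lyapunov functions, carries the model error through each of them, and ends with a sublevel-set argument. In this last step a factor $\lambda_n$ is dropped. Moreover, its constants require a bounded thrust. The thrust is a state of the controller, and no bound on it is assumed or proved.

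The contribution of this article is a direct proof. For the learned model, the control law is a linear equation with constant coefficients. The model error is added once, by the chain rule, and the resulting equation is integrated. The thrust then appears only under an integral, which the momentum balance bounds.

We do not prove the printed statement for every admissible $P$, since it is false. Under the hypotheses of [4], in the reading made precise in Section III, and for $\bar\rho>0$, we prove the following ultimate bounds:

- The radius $\lambda b\bar\rho$, with an explicit $\lambda$, holds for all admissible gains and every admissible $P$ (Theorem 1).
- The radius $\lambda_n b\bar\rho$ that the argument of [4] leads to, with a factor $1/2$ restored in $\lambda_n$, holds whenever its constants are finite (Corollary 1(i)).
- The printed radius $b\bar\rho$ holds for all admissible gains if $P$ is scaled down sufficiently (Corollary 1(ii)).

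The controller and the error coordinates are those of [4], see also [2], [3]. That backstepping produces a damped skew-symmetric error system is classical [7], as is the estimate for a perturbed stable linear system [8]. A feedback-linearized quadrotor is written as a perturbed linear system in [9]. Thrust-dependent disturbances are often handled by assuming a thrust limit, e.g., in [10]. The momentum estimate takes the place of that assumption here.

Section II describes the vehicle, and Section III contains the theorem and its proof. Section IV shows by two exact examples that the corrections are needed.

## II. Problem Setting

The vehicle has position $p\in\mathbb R^3$, attitude $R\in SO(3)$, body angular velocity $\omega\in\mathbb R^3$, mass $m>0$ and an invertible inertia tensor $J$. Its state $s=(R,p,\omega,\dot p)$ obeys

$$
\begin{aligned}
m\ddot p&=Reu+f(x),\\
\dot R&=R\check\omega,\\
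J\dot\omega&=J\omega\times\omega+\tau+f_\omega(s).
\end{aligned}\tag{1}
$$

Here $x=(p,\dot p)$, $e$ is a fixed unit vector, and $\check\omega h=\omega\times h$. The inputs are the thrust $u\in\mathbb R$ and the torque $\tau\in\mathbb R^3$. The functions $f,f_\omega$ are unknown. The goal is to track $x_d=(p_d,\dot p_d)$, where $p_d\in\mathcal C^4$. Norms are Euclidean or spectral, and $\operatorname{eig}$ lists the eigenvalues of a matrix.

### A. Equivalent system

Given estimates $\hat f,\hat f_\omega$, the model error is $r=(\rho,\rho_\omega)=(f-\hat f,\;f_\omega-\hat f_\omega)$. We set

$$
A=\begin{bmatrix}0&I_3\\0&0\end{bmatrix},\qquad B=\frac1m\begin{bmatrix}0\\I_3\end{bmatrix},\qquad g=Reu .
$$

The controller prescribes $\tau$ and $\ddot u$, so the closed loop has the state $(s,u,\dot u)$. For a $\mathcal C^1$ function $\varphi(t,s,u,\dot u)$, let $L\varphi$ denote its time derivative *along the model*, that is, computed from (1) with $\hat f,\hat f_\omega$ in place of $f,f_\omega$. For example,

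$$
Lx=Ax+B(g+\hat f(x)),\qquad Lg=\dot g=R(\check\omega eu+e\dot u).
$$

The vehicle and the model differ only in $\ddot p$ and $\dot\omega$. By the chain rule, the true derivative is therefore

$$
\dot\varphi=L\varphi+\frac1m\frac{\partial\varphi}{\partial\dot p}\,\rho+\frac{\partial\varphi}{\partial\omega}J^{-1}\rho_\omega .\tag{2}
$$

## III. Learning-based control

### A. Learning

At time $t$, the oracle supplies estimates $\hat f_n,\hat f_{\omega,n}$ from a data set with index $n=n(t)$. We write $r_n$ for their error. The following two assumptions are taken from [4].

**Assumption 1.** The estimates satisfy $\hat f_n\in\mathcal C^2$ and $\hat f_{\omega,n}\in\mathcal C^0$. There are a compact set of states $S_{\mathcal X}$, bounded functions $\bar\rho_n$ and a number $\delta\in(0,1]$ such that, for each $n$,

$$
\mathrm P\{\|r_n(s)\|\le\bar\rho_n(s)\ \ \forall s\in S_{\mathcal X}\}\ge\delta .
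$$

**Assumption 2.** The index switches finitely often, so that $n(t)=n_{\rm end}$ for all $t\ge t_0$ and some $t_0$.

*Remark 1.* In [4], the words "for all $s$" follow the probability. We read them as part of the event, which is how the proof there uses them when it applies the bound along a whole trajectory.

Only times $t\ge t_0$ matter for an ultimate bound. We therefore drop the index $n_{\rm end}$ and put $\bar\rho=\sup_{S_{\mathcal X}}\bar\rho_{n_{\rm end}}$.

### B. Tracking control

Let $G_1,G_2\in\mathbb R^{3\times3}$ be symmetric positive definite. The remaining gain $G\in\mathbb R^{3\times6}$ may change at each update, subject to the following condition.

**Property 1.** There are symmetric positive definite matrices $P,Q$ with $P(A-BG)+(A-BG)^\top P=-Q$.

The desired force $g_d$ and the error $z=(z_0,z_1,z_2)\in\mathbb R^{12}$ are defined by

$$
\begin{aligned}
z_0&=x-x_d, & g_d&=m\ddot p_d-Gz_0-\hat f(x),\\
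z_1&=g-g_d, & z_2&=Lz_1+G_1z_1+B^\top Pz_0 .
\end{aligned}\tag{3}
$$

With $y=R^\top g_{\ddot d}-\check\omega^2eu-2\check\omega e\dot u$, the control law is

$$
\tau=J(e\times y)u^{-1}-J\omega\times\omega-\hat f_\omega(s),\qquad \ddot u=e^\top y,\tag{4}
$$

$$
g_{\ddot d}=L^2g_d-B^\top PLz_0-(G_1+G_2)Lz_1-(G_2G_1+I_3)z_1-G_2B^\top Pz_0 .\tag{5}
$$

The right side of (5) contains neither $\tau$ nor $\ddot u$, so the law is explicit.

*Remark 2.* Equations (4) and (5) are (10) and (11) of [4] with two repairs. First, the undefined product $BP$ is replaced by $B^\top P$. Second, two derivatives within $L^2g_d$ are printed there as partial derivatives in $x$. Taken literally, they omit the term $-(G+\partial\hat f/\partial x)B\dot g$. The cancellation in the proof of [4] needs this term, and Section IV shows that it cannot be left out.

A *solution on $S_{\mathcal X}$* is a locally absolutely continuous solution of (1), (4) with $s(t)\in S_{\mathcal X}$ and $u(t)\ne0$ for all $t\ge t_0$. These restrictions come from [4]: the theorem there is stated on $S_{\mathcal X}$, and (4) is undefined at $u=0$. Neither [4] nor this article proves that a given initial state produces such a solution.

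It remains to name the constants. For $\varphi=z$, the coefficient of $r$ in (2) is

$$
N=\begin{bmatrix}B&0\\DB&0\\EB&-uR\check eJ^{-1}\end{bmatrix},\qquad
\begin{aligned}D&=G+\partial\hat f/\partial x,\\ E&=B^\top P+G_1D+\partial(D\,Lx)/\partial x .\end{aligned}
$$

Since $Lx$ is affine in $u$, we have $N=N_0(s)+uN_1(s)$ with continuous $N_0,N_1$. With all maxima over $S_{\mathcal X}$, let

$$
c_i=\max\|N_i\|,\qquad \bar q=\max m\|\dot p\|,\qquad U=\bar\rho+\max\big(\|\hat f\|+m\|\omega\|\|\dot p\|\big).
$$

Finally, let

$$
a=\min\{\tfrac12\operatorname{eig}(P^{-1}Q),\operatorname{eig}(G_1),\operatorname{eig}(G_2)\},\qquad
b=\sqrt{\frac{\max\{\operatorname{eig}(P),1\}}{\min\{\operatorname{eig}(P),1\}}},
$$

$$
\lambda_*=\frac{c_0+c_1U}{a}+2c_1\bar q .
$$

The constant $b$ is the one in [4].

**Theorem 1.** *Let Assumptions 1, 2 and Property 1 hold, and consider a solution on $S_{\mathcal X}$ of system (1) with the control law (4), (5). With probability at least $\delta$,*

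$$
\|z(t)\|\le b\exp(-a(t-t_0))\,\|z(t_0)\|+\lambda_*b\bar\rho\qquad\forall t\ge t_0 .\tag{6}
$$

*In particular, if $\bar\rho>0$ and $\lambda>\lambda_*$, the tracking error has the uniform ultimate bound*

$$
\mathrm P\{\|z_0(t)\|\le\lambda b\bar\rho\ \ \forall t\ge T\}\ge\delta,\tag{7}
$$

*where $T=t_0+a^{-1}\ln\max\{1,\|z(t_0)\|/((\lambda-\lambda_*)\bar\rho)\}$.*

*Proof.* We work on the event of Assumption 1 for $n_{\rm end}$, so that $\|r\|\le\bar\rho$ along the solution.

We first show that the model is linear in $z$. By (4), $uL\omega=e\times y$. Since $(e\times y)\times e+ee^\top y=y$, we get

$$
L^2g=R\big(\check\omega^2eu+2\check\omega e\dot u+(e\times y)\times e+ee^\top y\big)=g_{\ddot d}.
$$

Hence $L^2z_1=g_{\ddot d}-L^2g_d$, and (5) says exactly that $Lz_2=-z_1-G_2z_2$. The definitions of $z_1$ and $z_2$ in (3) give $Lz_0$ and $Lz_1$. By (2),

$$
\dot z=Mz+Nr,\qquad M=\begin{bmatrix}A-BG&B&0\\-B^\top P&-G_1&I_3\\0&-I_3&-G_2\end{bmatrix}.\tag{8}
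$$

For $H=\operatorname{diag}(P,I_6)$, the off-diagonal blocks cancel in

$$
HM+M^\top H=-\operatorname{diag}(Q,2G_1,2G_2)\preceq-2aH .\tag{9}
$$

Thus $\exp(Mt)$ contracts the norm $(z^\top Hz)^{1/2}$ at rate $a$, which gives $\|\exp(Mt)\|\le b\exp(-at)$ for $t\ge0$. Fix $t\ge t_0$ and put $w(\sigma)=\exp(-a(t-\sigma))$. Variation of constants yields

$$
\|z(t)\|\le b\,w(t_0)\|z(t_0)\|+b\bar\rho\int_{t_0}^t w\,(c_0+c_1|u|)\,d\sigma .\tag{10}
$$

To bound the integral, note that $u$ has constant sign. The momentum in the thrust direction, $q=\operatorname{sgn}(u)\,m\dot p^\top Re$, satisfies $|q|\le\bar q$. By (1),

$$
\dot q=|u|+\operatorname{sgn}(u)\big(f^\top Re+m\dot p^\top R\check\omega e\big)\ge|u|-U .
$$

Since $a\int_{t_0}^t w\,d\sigma=1-w(t_0)$, integration by parts gives

$$
\int_{t_0}^t w\dot q\,d\sigma=q(t)-w(t_0)q(t_0)-a\int_{t_0}^t wq\,d\sigma\le2\bar q .
$$

The integral in (10) is therefore at most $(c_0+c_1U)/a+2c_1\bar q=\lambda_*$. This proves (6), and (7) follows from $\|z_0\|\le\|z\|$. ∎

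*Remark 3.* The constants depend on the data through the final estimate, and $T$ also depends on $\|z(t_0)\|$. All of them are known at the last update. For $\bar\rho=0$, inequality (6) gives exponential convergence.

The next statement relates (7) to the constants of [4]. It is not needed for Theorem 1.

**Corollary 1.** *Assume the setting of Theorem 1 with $\bar\rho>0$.*

*(i) Suppose that $\|HN\|\le c$ along the solution for $t\ge t_0$, and let $k=\min\{\frac12\operatorname{eig}(Q),\operatorname{eig}(G_1),\operatorname{eig}(G_2)\}$. Then (7) holds for every $\lambda>c/k$ and some finite $T$.*

*(ii) There is an $\varepsilon_0>0$, independent of the solution, with the following property. If the controller uses $(\varepsilon P,\varepsilon Q)$ with $0<\varepsilon\le\varepsilon_0$ from time $t_0$ on, and $b$ is computed from $\varepsilon P$, then (7) holds with $\lambda=1$ and some finite $T$.*

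*Proof.* We work on the same event as before.

(i) Let $V=z^\top Hz$, and let $\bar h$ be the largest eigenvalue of $H$. By (8) and (9),

$$
\dot V\le-2k\|z\|^2+2c\bar\rho\|z\|\le-k\|z\|^2+\frac{c^2\bar\rho^2}{k}\le-\frac{k}{\bar h}V+\frac{c^2\bar\rho^2}{k}.
$$

Hence $\limsup V\le\bar hc^2\bar\rho^2/k^2$, and so $\limsup\|z\|\le(c/k)\,b\bar\rho$.

(ii) The scaled pair satisfies Property 1. Let $M_\varepsilon$ be the corresponding matrix in (8). Its limit $M_0$ is block triangular. The block $A-BG$ is Hurwitz, and so is the lower $6\times6$ block, whose symmetric part is negative definite. Hence there is an $H'\succ0$ with $H'M_0+M_0^\top H'=-2I$.

For small $\varepsilon$, we then have $H'M_\varepsilon+M_\varepsilon^\top H'\preceq-I$. It follows that $\|\exp(M_\varepsilon t)\|\le b'\exp(-a't)$ with $a',b'>0$ independent of $\varepsilon$. The constants $c_0,c_1$ stay bounded, because $N$ is affine in $\varepsilon$. The proof of Theorem 1 from (10) on, with $a',b'$ in place of $a,b$, gives $\limsup\|z\|\le C\bar\rho$ with $C$ independent of small $\varepsilon$. On the other hand, $b\ge(\varepsilon\min\operatorname{eig}(P))^{-1/2}>C$ for small $\varepsilon$. ∎

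*Remark 4.* The factor $\lambda_n$ in the proof of [4] has the numerator $\|PB\|+\beta$. Here $\beta>0$ is a sum of bounds for the three blocks $DB$, $EB$ and $uR\check eJ^{-1}$. Its denominator is $k$, once the factor $1/2$ lost in differentiating $\frac12z_0^\top Pz_0$ is restored. Part (i) applies with $c=(\|PB\|^2+\beta^2)^{1/2}<\|PB\|+\beta$, so it covers $\lambda=\lambda_n$. Part (ii) is the printed inequality of [4]. It holds because the scaling enlarges $b$, and it does not indicate better tracking.

## IV. Numerical example

Both examples in this section are exact solutions. We take $m=1$, $J=I_3$, $e=(0,0,1)$, $f_\omega=\hat f_\omega=0$ and the fixed estimate $\hat f=-10e$. For $\kappa>0$, the gains are

$$
G=[\,I_3\ \ I_3\,],\qquad P=Q=\begin{bmatrix}2I_3&I_3\\I_3&2I_3\end{bmatrix},\qquad G_1=\kappa I_3,\qquad G_2=\kappa^{-1}I_3 .
$$

Property 1 holds, and $b=\sqrt3$. We consider vertical motion with $R=I_3$ and $\omega=0$. Then $y$ is parallel to $e$ and $\tau=0$, so we list only components along $e$. For $S_{\mathcal X}$ we take any compact set that contains the motion and the reference.

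*The factor $\lambda$ is necessary.* Let $f=-9e$ and $p_d=0$. Assumption 1 holds with $\bar\rho=1$ and $\delta=1$. Suppose the vehicle hovers at height $h$ with $u=9$ and $\dot u=0$. Then

$$
z_0=(h,0),\quad Lz_0=(0,-1),\quad z_1=h-1,\quad Lz_1=-1,\quad L^2g_d=1 .
$$

Inserting these values in (5) gives

$$
g_{\ddot d}=1+2+(\kappa+\kappa^{-1})-2(h-1)-\kappa^{-1}h .
$$

This vanishes, and the hover is an equilibrium of the closed loop, for

$$
h=\frac{\kappa^2+5\kappa+1}{2\kappa+1}.
$$

For $\kappa=1$, the tracking error is $7/3$ at all times, whereas the printed bound is $b\bar\rho=\sqrt3$. Moreover, $h\to\infty$ as $\kappa\to\infty$, so no radius depending only on $P$ and $\bar\rho$ can be valid. Since $\dot g=0$, the example applies to both readings of the derivatives in Remark 2.

*The total derivatives are necessary.* Let $\kappa=1$ and $f=\hat f$, and put $\eta=p-p_d$. Then $z_1=\ddot\eta+\dot\eta+\eta$ and $B^\top Pz_0=\eta+2\dot\eta$. The literal reading adds $\dot g=p^{(3)}$ to (5), and the closed loop becomes

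$$
\eta^{(4)}+3\eta^{(3)}+7\ddot\eta+7\dot\eta+3\eta=p^{(3)} .
$$

For $p_d=-3\cos t-5\sin t$, one solution is $p=-3\cos t-4\sin t$. It has $\eta=\sin t$ and $u=10+\ddot p\in[5,15]$. Thus $\|z_0(t)\|=1$ for all $t$, although the oracle is exact and $\bar\rho$ may be taken arbitrarily small.

## Conclusion

Along the learned model, the repaired controller of [4] gives a stable linear error system with constant coefficients. For solutions with nonzero thrust that remain in the oracle's domain, variation of constants and the momentum balance then yield an explicit transient estimate and an ultimate bound. No nested Lyapunov functions, sublevel sets or thrust limit are needed. The radius printed in [4] requires a gain-dependent factor in general. For $\bar\rho>0$, it is valid as printed once the Lyapunov matrix is scaled down sufficiently.
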